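# THE COST OF USING DETERMINANTS TO SOLVE INVERSE EIGENVALUE PROBLEMS WITH DISTINCT EIGENVALUES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $A_0,\dots,A_n$ be real symmetric $n\times n$ matrices, $n\ge2$, and let $\lambda_1^*<\dots<\lambda_n^*$. We are concerned with the following problem:

Find $c\in\mathbb R^n$ for which the eigenvalues $\lambda_1(c)\le\dots\le\lambda_n(c)$ of
$$A(c)=A_0+c_1A_1+\dots+c_nA_n \tag{1.1}$$
are $\lambda_1^*,\dots,\lambda_n^*$.

The case $A_0=0$ occurs in nuclear spectroscopy, and the case $A_j=e_je_j^T$ in discrete inverse Sturm-Liouville problems.

Nocedal and Overton (1983) compare two ways of using Newton's method here. Method I applies it to the equations $\lambda_i(c)=\lambda_i^*$. Method II, due to Biegler-König (1981), applies it to $\det(A(c)-\lambda_i^*I)=0$. Near a nonsingular solution both converge quadratically, and their steps agree asymptotically. Nocedal and Overton nevertheless prefer Method I, on the evidence of a diagonal example, a factorization of the Jacobian and numerical tests. Later theory has concentrated on Method I and its variants; see Friedland, Nocedal and Overton (1987) and Sun and Sun (2003).

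How much is actually lost by using determinants, and what feature of the problem decides the loss? We will show that for well-conditioned problems the answer depends on a single number, which measures how crowded the given spectrum is:
$$H=\max_i\sum_{j\ne i}\frac{\delta}{|\lambda_i^*-\lambda_j^*|},\qquad \delta=\min_i(\lambda_{i+1}^*-\lambda_i^*). \tag{1.2}$$
It is largest for equally spaced eigenvalues, when $H=2\log n+O(1)$.

We assume throughout that there is a solution $c^*$ with nonsingular Jacobian, and that arithmetic is real and exact. Distance from $c^*$ is measured by the largest first order eigenvalue error, in units of $\delta$. We write $\kappa$ for a bound on the condition number, defined in (2.6). The main results are as follows.

1. Method II converges whenever two consecutive iterates lie within $1/(4000\kappa^2)$ of $c^*$, whatever $n$ and $H$ may be (Theorem 2).
2. For fixed $\kappa$ and $H\to\infty$, the largest ball from which Method II converges without going farther than distance 1 from $c^*$ has radius $(\log H-\log\log H+O(1))/H$ (Theorem 3). This holds for every such problem. The corresponding radius for Method I stays bounded away from zero.
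3. In the same limit, for fixed $0<\alpha<1$, reducing an error of $\alpha(\log H)/H$ to $1/H$ takes one step of Method I, but $(1+o(1))H^\alpha$ steps of Method II from the worst starting point (Theorem 4).

We also give a step length rule that restores a radius independent of $H$. For equally spaced eigenvalues we find the threshold for random starting points.

The results appear to be new even for diagonal matrices. Method II is then the Weierstrass (Durand-Kerner) iteration for the zeros of a polynomial; see Kerner (1966). Dochev (1962) proved that this iteration converges when the initial errors are less than
$$\delta\,\frac{2^{1/(n-1)}-1}{2^{n/(n-1)}-1}\sim\frac{\delta\log2}{n}.$$
Proinov (2016, Theorem 6.4) improves this and several later results by using weighted $p$-norms. For equally spaced zeros and uniform errors his bound is still of order $\delta/n$. These theorems allow complex zeros, and they show that every step reduces the error.

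For real zeros the same reasoning gives the order $\delta/\log n$. It can give no more, since beyond that the first step may increase the error. We show that for real zeros and real starting values the true worst case radius is asymptotic to $\delta\log\log n/(2\log n)$. Our results are local; for the failure of global convergence in the complex case see Reinke, Schleicher and Stoll (2023).

## 2. Formulation of the Two Methods

We use $\|\cdot\|$ for the maximum norm of a vector and the maximum row sum norm of a matrix. The Euclidean and spectral norms are $\|\cdot\|_2$, and the Frobenius norm is $\|\cdot\|_F$. Absolute values and inequalities for vectors and matrices are taken componentwise. Let
$$f_i(c)=\lambda_i(c)-\lambda_i^*,\qquad g_i(c)=\det(A(c)-\lambda_i^*I). \tag{2.1}$$
If $A(c)$ has distinct eigenvalues, with unit eigenvectors $q_i(c)$, the Jacobian of $f$ is
$$J_{ij}(c)=q_i(c)^TA_jq_i(c). \tag{2.2}$$
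Let $G$ be the Jacobian of $g$. Both methods set $c^{k+1}=c^k+s^k$.

**Method I.** Solve $J(c^k)s^k=-f(c^k)$.

**Method II.** Solve $G(c^k)s^k=-g(c^k)$.

Nocedal and Overton write the second step as $-J^{-1}W^{-1}f$, where $W$ is a scaled Cauchy matrix. Kerner's argument evaluates $W^{-1}f$. Put $\chi_c(t)=\det(tI-A(c))$ and $p(t)=\prod_j(t-\lambda_j^*)$, and let $D$ denote differentiation with respect to $c$.

**Lemma 1.** Assume that $A(c)$ has distinct eigenvalues and that $J(c)$ is nonsingular. Then $G(c)$ is nonsingular, and the step $s$ of Method II satisfies
$$\chi_c(t)+D\chi_c(t)s=p(t)\quad\text{for all }t, \tag{2.3}$$
$$Js=-\operatorname{diag}(u)f,\qquad u_i=\prod_{j\ne i}\frac{\lambda_i-\lambda_j^*}{\lambda_i-\lambda_j}=\prod_{j\ne i}\Big(1+\frac{f_j}{\lambda_i-\lambda_j}\Big). \tag{2.4}$$

*Proof:* The polynomial $\chi_c+D\chi_c\,s-p$ has degree less than $n$. The system $Gs=-g$ says that it vanishes at the $n$ points $\lambda_i^*$. This is equivalent to (2.3), and hence to its vanishing at the $n$ points $\lambda_i(c)$. Since
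$$D\chi_c(t)s=-\sum_i(Js)_i\prod_{j\ne i}(t-\lambda_j),$$
the latter conditions are (2.4). They have exactly one solution, so $G$ is nonsingular. □

Dividing (2.3) by $\chi_c$ gives
$$\frac{p(t)}{\chi_c(t)}=1+\sum_j\frac{u_jf_j}{t-\lambda_j}. \tag{2.5}$$

We now normalize the problem. Let $\kappa$ be any number such that
$$\Big\|\sum_j s_jA_j\Big\|_2\le\kappa\|J(c^*)s\|\quad\text{for all }s. \tag{2.6}$$
By (2.2), $\kappa\ge1$. Neither method is affected by an affine change of variables, an orthogonal similarity or a change of scale. We therefore take $h=J(c^*)(c-c^*)/\delta$ as the variable, diagonalize $A(c^*)$, and divide the matrices and eigenvalues by $\delta$. Keeping the old names, we have
$$A(h)=\operatorname{diag}(\lambda^*)+X(h),\qquad X(h)_{ii}=h_i,\qquad \|X(h)\|_2\le\kappa\|h\|, \tag{2.7}$$
where $X$ is linear and $|\lambda_i^*-\lambda_j^*|\ge|i-j|$. The solution is $h=0$, and $J(0)=I$. The number $H$ is the norm $\|T\|$ of the discrete Hilbert transform
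$$(Th)_i=\sum_{j\ne i}\frac{h_j}{\lambda_i^*-\lambda_j^*}.$$

To estimate $u_i$ we will write $\log u_i=F_i(\lambda_i(h),h)$, where
$$F_i(t,h)=\sum_{j\ne i}\log\frac{t-\lambda_j^*}{t-\lambda_j(h)},\qquad 
\frac{\partial F_i}{\partial t}=-\sum_{j\ne i}\frac{f_j}{(t-\lambda_j^*)(t-\lambda_j)}. \tag{2.8}$$

Let $r$ be the supremum of those $\theta$ for which Method II is well defined and converges to $0$ from every $h^0$ with $\|h^0\|\le\theta$. Define $\rho$ in the same way, but require in addition that $\|h^k\|\le1$ for all $k$. Thus $\rho\le r$. Both radii will be compared with
$$\theta_a=\frac{\log H-\log\log H+a}{H}.$$
For fixed $a$ and $H\to\infty$,
$$\theta_ae^{\theta_aH}\to e^a,\qquad \theta_a^2H\to0. \tag{2.9}$$

## 3. Convergence of Method II when the matrices commute

If $A_0,\dots,A_n$ commute, then $X(h)=\operatorname{diag}(h)$. For $\|h\|<1/2$ we have $f(h)=h$, so Method I terminates in one step. Method II becomes
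$$h_i^{k+1}=(1-u_i(h^k))h_i^k, \tag{3.1}$$
which is the Weierstrass iteration for $p$. Every monic polynomial with simple real zeros arises in this way.

On a ball of fixed radius the factors $u_i$ can be as large as a power of $n$. However, they cannot be large at a point which is reached by a step inside a small ball.

**Theorem 1.** Assume that the matrices commute and that the iterates of Method II satisfy $\|h^0\|\le1/6$ and $\|h^1\|\le1/6$. Then all iterates are defined, $|h^{k+1}|\le|h^k|$ for $k\ge1$, and $h^k\to0$.

*Proof:* Let $h$ and $\bar h$ be consecutive iterates of norm at most $1/6$. Write $u=u(h)$, $\bar u=u(\bar h)$ and $w=h-\bar h$. Setting $t=\lambda_i^*$ in (2.5) gives
$$\sum_{j\ne i}\frac{w_j}{\lambda_j(h)-\lambda_i^*}=1-u_i \tag{3.2}$$
when $h_i\neq0$, and by continuity also when $h_i=0$.

For $|t-\lambda_i^*|\le1/6$, the two factors in the denominator in (2.8) have modulus at least $\frac56|i-j|$ and $\frac23|i-j|$. Since $\sum_{j\ne i}|i-j|^{-2}\le\pi^2/3$, we get $|\partial F_i/\partial t|\le\pi^2/10$. Hence
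$$|\log u_i-F_i(\lambda_i^*,h)|\le\pi^2/60,$$
and the same holds for $\bar u_i$ and $\bar h$.

Next apply Taylor's theorem to each term of $F_i(\lambda_i^*,\cdot)$. Using (3.2) and $|w_j|\le1/3$,
$$F_i(\lambda_i^*,\bar h)-F_i(\lambda_i^*,h)\le1-u_i+\sum_{j\ne i}\frac{w_j^2}{2(\frac56|i-j|)^2}\le1-u_i+\frac{2\pi^2}{75}.$$
Therefore
$$\log\bar u_i\le(\log u_i+1-u_i)+\frac{3\pi^2}{50}\le\frac{3\pi^2}{50}<\log2.$$

By (3.1) and induction, $|h^{k+1}|\le|h^k|$ for all $k\ge1$. The $u_i$ are continuous and positive on the closed ball of radius $1/6$. So for $k\ge1$ the numbers $|1-u_i(h^k)|$ are bounded by a constant less than one, and $h^k\to0$. □

**Corollary 1.** Assume that the matrices commute, and let $0<\theta<1/2$.

(a) If $\theta\exp(\theta H/(1-2\theta))\le1/6$, then $r\ge\rho\ge\theta$.

(b) If the $\lambda_i^*$ are equally spaced and $\theta(e^{\theta(H-2)}-1)\ge1$, there is a starting point with $\|h^0\|\le\theta$ for which $h^1$ is not a solution and $G(h^1)$ is singular. Hence $r\le\theta$.

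(c) As $n\to\infty$, the infimum of $r$ over all sets of $n$ distinct real eigenvalues, and also its value for equally spaced eigenvalues, is
$$\frac{\log\log n-\log\log\log n+O(1)}{2\log n}.$$

*Proof:* (a) If $\|h^0\|\le\theta$, then $|\lambda_i-\lambda_j|\ge(1-2\theta)|\lambda_i^*-\lambda_j^*|$. By (2.4), $0<u_i\le\exp(\theta H/(1-2\theta))$. Thus $h^0$ and $h^1$ satisfy the assumptions of Theorem 1.

(b) Choose $i<n$ attaining the maximum in (1.2). For $0\le\sigma\le\theta$ put $h_j^0=\sigma$ for $j<i$, $h_{i+1}^0=0$, and $h_j^0=-\sigma$ otherwise. Then
$$\log u_i\ge\sum_{j\ne i,i+1}\log\Big(1+\frac{\sigma}{|i-j|}\Big)\ge\sigma(H-1)-\frac{\pi^2\sigma^2}{6}\ge\sigma(H-2).$$
The difference between diagonal entries $i+1$ and $i$ of $A(h^1)$ is $1-\sigma(u_i-1)$. This is positive at $\sigma=0$ and nonpositive at $\sigma=\theta$, so it vanishes for some $\sigma$. There $A(h^1)$ has a multiple eigenvalue and $G(h^1)$ has two equal columns.

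(c) Take the value $H=2\log n+O(1)$ belonging to equal spacing. By (2.9), for large $n$ part (a) applies to $\theta_{-2}$ and part (b) to $\theta_1$. No other spectrum has a larger $H$, so the lower bound holds for all spectra. □

## 4. Convergence of Method II when the matrices need not commute

In general a new difficulty appears. After the first step some of the $u_i$ may be very small. The corresponding eigenvalues are then hardly corrected, for a number of steps that grows with $H$. Meanwhile every step disturbs them to second order, and a bound on the norm of each disturbance does not prevent these from accumulating. We will therefore estimate the disturbances componentwise.

Throughout this section
$$b=\frac1{1000\kappa^2},\qquad \mathcal B=\{h:\|h\|\le b\}.$$
By Weyl's inequality $\|f(h)\|\le10^{-3}$ on $\mathcal B$. So the eigenvalues are distinct and the $u_i$ are positive there.

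The first lemma bounds $J(h)-I$ by one fixed matrix. Its proof adapts the standard random sign argument showing that Hilbert-Schmidt operators are absolutely summing; see Pełczyński (1967).

**Lemma 2.** There is a nonnegative matrix $E$, independent of $h$, such that
$$\|E\|\le28\kappa^2,\qquad |J(h)-I|\le\|h\|E\quad(h\in\mathcal B). \tag{4.1}$$

*Proof:* Fix $i$. Let $\Delta$ be the diagonal matrix with $\Delta_{ii}=1$ and $\Delta_{jj}=|\lambda_i^*-\lambda_j^*|^{-1}$ for $j\ne i$. Then $\|\Delta\|_F^2\le1+\pi^2/3$. Put
$$B_l=\Delta X(e_l)\Delta,\qquad E_{il}=2.1\,\kappa\|B_l\|_F .$$

Let $\eta=\kappa\|h\|\le10^{-3}$. Let $q$ be the $i$-th unit eigenvector of $A(h)$, with $q(i)\ge0$, and write $q=\Delta y$. For $j\ne i$,
$$(\lambda_i-\lambda_j^*)q(j)=(X(h)q)(j),\qquad |\lambda_i-\lambda_j^*|\ge(1-\eta)|\lambda_i^*-\lambda_j^*|.$$
With $\nu=\eta/(1-\eta)$ it follows that $\sum_{j\ne i}q(j)^2\le\sum_{j\ne i}y(j)^2\le\nu^2$. Also $0\le1-y(i)\le1-q(i)^2\le\nu^2$. Thus $\|y-e_i\|_2\le1.01\eta$, and
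$$|J_{il}(h)-J_{il}(0)|=|(y-e_i)^TB_l(y+e_i)|\le2.1\eta\|B_l\|_F=\|h\|E_{il}.$$

It remains to sum over $l$. Let $\xi,\zeta$ be independent vectors of independent random signs. For a fixed matrix $B$ let $Y=\xi^TB\zeta$, so that $\mathbb EY^2=\|B\|_F^2$. The inequality $\mathbb E(a^T\xi)^4\le3\|a\|_2^4$, used twice, and Minkowski's inequality give
$$\mathbb EY^4\le3\,\mathbb E\|B\zeta\|_2^4\le9\|B\|_F^4.$$
By Hölder's inequality,
$$\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\ge\|B\|_F/3.$$
For given $\xi,\zeta$, let $\sigma_l=\pm1$ be the sign of $\xi^TB_l\zeta$. By (2.7),
$$\sum_l|\xi^TB_l\zeta|=(\Delta\xi)^TX(\sigma)(\Delta\zeta)\le\kappa\|\Delta\|_F^2.$$
Taking expectations, $\sum_l\|B_l\|_F\le3\kappa(1+\pi^2/3)$. Hence $\sum_lE_{il}\le28\kappa^2$. □

Since $b\|E\|\le1/35$, on $\mathcal B$ we have
$$\|J\|\le\tfrac{36}{35},\qquad\|J^{-1}\|\le\tfrac{35}{34},\qquad\|f(h)-h\|\le14\kappa^2\|h\|^2\le\tfrac1{35}\|h\|. \tag{4.2}$$
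In particular both methods are defined on $\mathcal B$. Method I maps $h$ to $J^{-1}(Jh-f)$, so it satisfies the familiar kind of estimate
$$\|h^{k+1}\|\le44\kappa^2\|h^k\|^2 \tag{4.3}$$
and converges from every point of $\mathcal B$.

To follow the factors $u_i$, define
$$t_i=\lambda_i^*+\tfrac12,\qquad\psi_i(h)=\log\frac{p(t_i)}{\chi_h(t_i)},\qquad\varphi(x)=x+1-e^x.$$
The function $\psi_i$ is real on $\mathcal B$, and $\varphi(x)\le0$ for all real $x$. The next lemma shows that each $u_i$ approximately follows the map $u\mapsto ue^{1-u}$, known in population dynamics as Ricker's map.

**Lemma 3.** Let $h\in\mathcal B$. Then for every $i$,
$$|\psi_i(h)-(Th)_i|\le5\|h\|,\qquad|\psi_i(h)-\log u_i(h)|\le8\|h\|. \tag{4.4}$$
If $s$ is the step of Method II at $h$ and $h+s\in\mathcal B$, then
$$|\psi_i(h+s)-\varphi(\psi_i(h))|\le5\kappa^2\|s\|^2. \tag{4.5}$$

*Proof:* First let $h$ and $h+s$ be any two points of $\mathcal B$, and put $Z=(t_iI-A(h))^{-1}X(s)$. We have $|t_i-\lambda_j(h)|\ge0.998\,|i-j+\frac12|$ and $\sum_{l\in\mathbb Z}(l+\frac12)^{-2}=\pi^2$. Therefore
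$$\|Z\|_F\le\pi\kappa\|s\|/0.998,\qquad\|Z\|_2\le0.0041.$$
Now
$$\psi_i(h+s)-\psi_i(h)=-\log\det(I-Z)=\sum_{m\ge1}\frac{\operatorname{tr}Z^m}{m},$$
and $|\operatorname{tr}Z^m|\le\|Z\|_F^2\|Z\|_2^{m-2}$ for $m\ge2$. This gives the usual estimate for a regularized determinant,
$$|\psi_i(h+s)-\psi_i(h)-\operatorname{tr}Z|\le\frac{\|Z\|_F^2}{2(1-\|Z\|_2)}\le5\kappa^2\|s\|^2. \tag{4.6}$$

Since $D\chi_h(t_i)s=-\chi_h(t_i)\operatorname{tr}Z$, equation (2.3) shows that $\operatorname{tr}Z=1-e^{\psi_i(h)}$ when $s$ is the step of Method II. This proves (4.5).

Next apply (4.6) to the points $0$ and $h$. Here $\psi_i(0)=0$ and $\operatorname{tr}Z=\sum_jh_j/(t_i-\lambda_j^*)$, so
$$|\operatorname{tr}Z-(Th)_i|\le\Big(2+\sum_{l\ge1}\frac1{l(l-\frac12)}\Big)\|h\|=(2+4\log2)\|h\|.$$
Together with $5\kappa^2\|h\|^2\le0.005\|h\|$, this proves the first inequality in (4.4).

Finally,
$$\psi_i-\log u_i=-\log(1-2f_i)+F_i(t_i,h)-F_i(\lambda_i,h).$$
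The interval from $\lambda_i$ to $t_i$ has length at most $0.501$. On it, (2.8) gives $|\partial F_i/\partial t|\le\pi^2\|f\|/0.998$. Also $|\log(1-2f_i)|\le2.01\|f\|$. The total is at most $7\|f\|\le8\|h\|$. □

We now show that the disturbances do not accumulate, however many steps are taken.

**Lemma 4.** Let $\|h^1\|\le b/4$. For $k=1,\dots,N$ let $h^{k+1}=h^k+s^k$, where
$$J(h^k)s^k=-\operatorname{diag}(v^k)f(h^k),\qquad0\le v_i^k\le4/3.$$
Then $\|h^k\|\le\frac54\|h^1\|$ for $k\le N+1$, and $\big\|\sum_{k=1}^N|s^k|\big\|\le3\|h^1\|$.

*Proof:* We use induction on $N$, the case $N=0$ being trivial. By the induction hypothesis $\|h^N\|\le5b/16$, and by (4.2) $\|s^N\|\le\frac32\|h^N\|$. So $h^1,\dots,h^{N+1}$ lie in $\mathcal B$.

Write $f^k=f(h^k)$. Integrating $J$ along a step and using (4.1),
$$f^{k+1}=(I-\operatorname{diag}(v^k))f^k+d^k,\qquad|d^k|\le2bE|s^k|. \tag{4.7}$$
Again by (4.1),
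$$\operatorname{diag}(v^k)|f^k|=|J(h^k)s^k|\ge|s^k|-bE|s^k|.$$
Since $|1-v|\le1-v/2$ for $0\le v\le4/3$, we obtain
$$|f^{k+1}|+\tfrac12|s^k|\le|f^k|+\tfrac52bE|s^k|.$$
Because $E$ does not depend on $k$, we can sum these inequalities before taking norms. With $S=\sum_{k=1}^N|s^k|$,
$$|f^{N+1}|+\tfrac12S\le|f^1|+\tfrac52bES.$$
As $\frac52b\|E\|\le\frac1{14}$, this gives first $\|S\|\le\frac73\|f^1\|$ and then $\|f^{N+1}\|\le\frac76\|f^1\|$. By (4.2), $\|S\|\le3\|h^1\|$ and
$$\|h^{N+1}\|\le\tfrac76\cdot\tfrac{36}{34}\|h^1\|\le\tfrac54\|h^1\|.\qquad\square$$

These lemmas yield the main convergence theorem.

**Theorem 2.** Assume that the $\lambda_i^*$ are distinct and that $J(c^*)$ is nonsingular, and let $b=1/(1000\kappa^2)$.

(a) Suppose that the iterates of Method II satisfy $\|h^0\|\le b$ and $\|h^1\|\le b/4$. Then all iterates are defined, $\|h^k\|\le\frac54\|h^1\|$ for $k\ge1$, and $h^k\to0$ Q-quadratically.

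(b) Suppose instead that each step of Method II is multiplied by
$$\tau_k=\min\Big\{1,\ \frac4{3\max_iu_i(h^k)}\Big\}.$$
Then the iteration converges to $0$ Q-quadratically whenever $\|h^0\|\le b/4$.

*Proof:* (a) If $h^{k-1},h^k\in\mathcal B$, then Lemma 3 and $\varphi\le0$ give
$$\log u_i(h^k)\le20\kappa^2b^2+8b<\log\tfrac43 .$$
By induction, Lemma 4 applies with $v^k=u(h^k)$ for every $N$. So the iterates obey the stated bound, and $\sum_k|s^k|$ is finite. They therefore have a limit $h^\infty\in\mathcal B$.

Since $s^k\to0$, (2.4) gives $u_i(h^\infty)f_i(h^\infty)=0$ for all $i$. The $u_i$ are positive, so $f(h^\infty)=0$, and $h^\infty=0$ by (4.2). The convergence is Q-quadratic because $g$ is a polynomial map and $G(0)$ is nonsingular.

(b) Apply Lemma 4, starting at $h^0$, with $v^k=\tau_ku(h^k)$. The step length is a positive continuous function on $\mathcal B$, so the same argument gives $h^k\to0$. Since $u_i(0)=1$, eventually $\tau_k=1$. □

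Thus the first step decides whether Method II stays near the solution. Its size is essentially
$$\Phi(h)=\max_i|f_i(h)|\,e^{(Th)_i}.$$

**Corollary 2.** Let $\|h^0\|\le b/8$. If $\Phi(h^0)\le b/10$, then Method II stays in $\mathcal B$ and converges to $0$. If $\Phi(h^0)\ge2$, then $\|h^1\|>1$.

*Proof:* By (4.4), $|\log u_i-(Th^0)_i|\le13\|h^0\|$. From (2.4) and (4.2) we get
$$0.9\,\Phi(h^0)\le\|s^0\|\le1.1\,\Phi(h^0). \tag{4.8}$$
In the first case $\|h^1\|\le b/4$ and Theorem 2 applies. In the second, $\|h^1\|\ge1.8-b/8$. □

**Theorem 3.** Assume that the $\lambda_i^*$ are distinct and that $J(c^*)$ is nonsingular. If $H$ exceeds a constant depending only on $\kappa$, then
$$-10-2\log\kappa\ \le\ H\rho-(\log H-\log\log H)\ \le\ 1 .$$

*Proof:* Let $0<\theta\le b/8$. By (4.2), $\Phi(h^0)\le\frac{36}{35}\theta e^{\theta H}$ whenever $\|h^0\|\le\theta$. Take $\theta=\theta_a$ with $a=-10-2\log\kappa$. By (2.9) the bound tends to $\frac{36}{35}e^{-10}\kappa^{-2}<b/10$. Corollary 2 gives $\rho\ge\theta_a$ for large $H$.

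For the other direction let $i$ attain the maximum in (1.2), and choose
$$h_j^0=\theta\quad(j\le i),\qquad h_j^0=-\theta\quad(j>i). \tag{4.9}$$
Then $(Th^0)_i=\theta H$ and $\Phi(h^0)\ge\frac{34}{35}\theta e^{\theta H}$. For $\theta=\theta_1$ this bound tends to $\frac{34}{35}e>2$. Hence $\rho\le\theta_1$ for large $H$. □

The lower bound in Theorem 3 holds for $r$ as well. For general matrices we have proved the upper bound only for $\rho$, since an iterate that is thrown out might later return. Corollary 1 shows that the lower bound for $r$ cannot be improved in general, apart from its constant term.

Inside this radius the convergence can be slow.

**Theorem 4.** Fix $\kappa$ and $0<\alpha<1$. Consider problems with distinct $\lambda_i^*$ that satisfy (2.6), and starting points with $\|h^0\|\le\theta=\alpha(\log H)/H$. As $H\to\infty$, the largest number of steps needed to reach $\|h^k\|\le1/H$ is eventually one for Method I, and is $(1+o(1))H^\alpha$ for Method II.

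*Proof:* The statement about Method I follows from (4.3). Below, all $o(1)$ terms are uniform in the problem, the starting point, $i$ and $k$.

By (4.8), $\|h^1\|=O(H^{\alpha-1}\log H)$. By Theorem 2 all iterates are $o(1)$. Writing $\psi_i^k=\psi_i(h^k)$, Lemma 3 gives
$$\psi_i^{k+1}=\psi_i^k+1-e^{\psi_i^k}+o(1),\qquad|\psi_i^0|\le\alpha\log H+o(1). \tag{4.10}$$

For the starting point (4.9) we have $\psi_i^0=\alpha\log H+o(1)$, and so $\psi_i^1=-(1+o(1))H^\alpha$. Each later step increases $\psi_i$ by at most $1+o(1)$. On the other hand, by (4.4), $\|h^k\|\le1/H$ implies $|\psi_i^k|\le2$. At least $(1-o(1))H^\alpha$ steps are therefore needed.

For any starting point and any $i$, (4.10) gives $\psi_i^1\ge-(1+o(1))H^\alpha$, and $\psi_i^k\le o(1)$ for $k\ge1$. A step increases $\psi_i$ by $1-o(1)$ while $\psi_i\le-\log H$, and by at least $1/5$ while $\psi_i\le-1/4$. Once $\psi_i^k\ge-1/4$ with $k\ge1$, this remains true, because $\varphi\ge-0.04$ on $[-\frac14,\frac14]$.

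After $(1+o(1))H^\alpha$ steps we thus have $|1-u_i|\le1/4$ for all $i$, at every later iterate. By (4.7) and (4.2), $\|f^k\|$ is then at least halved at each step, and $O(\log H)$ further steps suffice. □

The errors in (4.9) have carefully chosen signs. For equally spaced eigenvalues and random errors, the role of $H\sim2\log n$ is taken by $2\log\log n$.

**Theorem 5.** Fix $\kappa$ and $\alpha>0$, and consider problems with equally spaced $\lambda_i^*$ that satisfy (2.6). Put $L=2\log\log n$ and $\theta=\alpha(\log L)/L$. Let the $h_j^0$ be independent and uniform on $[-\theta,\theta]$. Then, with probability tending to one as $n\to\infty$, Method II stays in $\mathcal B$ and converges to $0$ if $\alpha<1$, while $\|h^1\|>1$ if $\alpha>1$.

*Proof:* Let $m=\lfloor\log n/\log\log n\rfloor$, so that $2\sum_{l\le m}1/l=(1+o(1))L$. The inequality of Hoeffding (1963) gives
$$\Pr\Big\{\Big|\sum_{|j-i|>m}\frac{h_j^0}{i-j}\Big|>t\Big\}\le2\exp\Big(-\frac{mt^2}{4\theta^2}\Big).$$
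Take $t=3\theta\sqrt{(\log n)/m}=o(\theta L)$, which makes the right side $2n^{-9/4}$. With probability tending to one, all $n$ of these sums are at most $t$ in modulus. In that event
$$\Phi(h^0)\le2\theta e^{(1+o(1))\theta L}=L^{\alpha-1+o(1)},$$
which tends to zero if $\alpha<1$.

If $\alpha>1$, fix $0<\epsilon<1/4$ with $\alpha(1-\epsilon)>1$. Call a block of indices $i-m,\dots,i+m$ aligned if within it $h_j^0\ge(1-\epsilon)\theta$ for $j\le i$ and $h_j^0\le-(1-\epsilon)\theta$ for $j>i$. A given block is aligned with probability $(\epsilon/2)^{2m+1}=n^{-o(1)}$. There are $n^{1-o(1)}$ disjoint blocks, so with probability tending to one some block is aligned. At its center $f_i\ge\theta/2$ by (4.2). Together with the bound on the distant terms this gives
$$\Phi(h^0)\ge\tfrac12\theta e^{(1-\epsilon-o(1))\theta L}\to\infty.$$
In both cases the result follows from Corollary 2. □

## 5. Numerical Examples

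Since $H\le2\log n+O(1)$, the effects described above grow slowly with $n$, and we have not tried to optimize the constants in Section 4. The first example shows that the overshoot nevertheless occurs at small orders. The second shows that the assumptions of Theorems 3 and 4 are met by noncommuting matrices.

**Example 1 (Commuting matrices).** Let $n=2m$ and $A(c)=\operatorname{diag}(c)$, with given eigenvalues $\pm(l+\frac12)$, $l=0,\dots,m-1$. Start from the values $\pm(\frac12+\theta)$ and $\pm(l+\frac12-\theta)$, $l=1,\dots,m-1$, where $0<\theta<1/2$. For the two central entries (2.4) gives
$$u=\frac{1+\theta}{1+2\theta}\prod_{l=1}^{m-1}\frac{(l-\theta)(l+1+\theta)}{(l-2\theta)(l+1)}\ \sim\ \frac{(1+\theta)\,\Gamma(1-2\theta)}{(1+2\theta)\,\Gamma(1-\theta)\Gamma(2+\theta)}\,m^{2\theta}.$$
After one step of Method II their error is $\theta|u-1|$, and they collide when $\theta(u-1)=\frac12$. Evaluating the product for $\theta=\frac14$ gives the following errors in the central entries after one step.

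| $n$ | $u$ | Method I | Method II |
|---|---|---|---|
| 4 | 1.406 | 0 | .102 |
| 8 | 2.077 | 0 | .269 |
| 12 | 2.570 | 0 | .392 |
| 16 | 2.980 | 0 | .495 |
| 18 | 3.164 | 0 | .541 |

The first step already increases the error at $n=8$. At $n=18$, by continuity, Method II breaks down for some $\theta<\frac14$. The asymptotic formula puts the corresponding order for $\theta=0.1$ at about $2\times10^4$.

**Example 2 (Noncommuting matrices).** Take the additive problem with $A_0=\operatorname{tridiag}(-1,2,-1)$ and $A_j=e_je_j^T$. Let $c_j^*=6j$, and let $\lambda^*$ be the spectrum of $A(c^*)$.

The off-diagonal part of $A(c^*)$ has spectral norm at most 2, so $|\lambda_j^*-6j-2|\le2$. Hence $\delta\ge2$ and $|\lambda_i^*-\lambda_j^*|\le10|i-j|$, which gives $H\ge\frac15\log n$.

The eigenvalue equation gives $\sum_{j\ne i}q_i(j)^2\le\frac14$. Since $J_{ij}=q_i(j)^2$, we have $\|J(c^*)-I\|\le\frac12$, and (2.6) holds with $\kappa=2$ for every $n$. Method I therefore converges on a ball whose radius is independent of $n$, while for Method II the radius $\rho$ has exact order $\log\log n/\log n$.
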